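# Random Variate Generation for Orthomonotone Densities: A Short Proof

Claude

*Autonomous unpublished manuscript*

Devroye [1997] gave exact rejection algorithms for multivariate densities that decrease in each coordinate, given side information such as the value at the origin together with a bounded support or suitable moments. We derive generators with the same envelopes by a shorter argument. The candidate vector is generated jointly with the mass of a box lying under the envelope. Each of the three main envelopes is then sampled and integrated by a single substitution, and none has to be cut into a flat part and a tail. The argument also gives the expected number of iterations of the moment algorithms in closed form.

Additional Key Words and Phrases: Multivariate densities, random variate generation, rejection method, unimodality

## 1. INTRODUCTION

Call a density $f$ on $[0,\infty)^d$ orthomonotone if $f(y)\ge f(x)$ whenever $y\le x$ in every coordinate. Write $\pi(x)=x_1\cdots x_d$. The box $[0,x]$ has probability at least $f(x)\pi(x)$, so $f(x)\le 1/\pi(x)$. Devroye [1997] used this inequality and its weighted versions to build universal generators based on von Neumann's rejection method. His leading result is that a bounded orthomonotone density on $[0,1]^d$ can be sampled exactly in

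$$\sum_{k=0}^d \frac{\log^k f(0)}{k!}$$

iterations on average, each taking expected time $O(d)$. His article has no numbered theorem. We take its main theorem to be this result together with all the other rejection algorithms of its Table II and Section 5. Its table methods are a separate topic and are not treated here.

The inequalities are easy. The work lies in sampling from the three resulting envelopes, which Devroye named platymorphous, bathymorphous and schizomorphous. He handles each by its own radial decomposition. The first also needs a tail-gamma generator with three parameter regimes and an appendix proving correctness. A textbook account of multivariate universal generators is given by Hörmann et al. [2004, Ch. 11]. We know of no derivation simpler than the original, and our comparison is with that one.

Our observation is that the auxiliary variable of the rejection method should not be integrated out. If $u$ is the height of a point above $x$, we work with the box mass $v=u\pi(x)$. Then $dx\,du=dx\,dv/\pi(x)$. This measure is flat in $\log x$, and it is unchanged when $x$ is multiplied by a positive function of $v$. The first property settles bounded support, and the second settles known moments.

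The envelopes and the use of logarithmic coordinates are Devroye's. Drawing the ordinate first and then a point of the corresponding level set is classical [Devroye 1986; Troutt 1991]. Identity (1) below is the known representation of a left-truncated gamma law of integer shape as a finite mixture [Philippe 1997]. The substitution in Lemma 4 is of the ratio-of-uniforms type [Kinderman and Monahan 1977; Wakefield et al. 1991]. Our contribution is to apply these devices to the pair $(x,v)$.

## 2. OVERVIEW OF THE RESULTS

Let $Z$ have the orthomonotone density $f$. Set $B=f(0)$, and let $f_i$ be the restriction of $f$ to the $i$th axis. For $a>0$, define

$$\alpha=\frac{a}{a+d},\qquad \kappa=\begin{cases}2^a, & a\ge 1,\\ a+1, & a<1.\end{cases}$$

Real arithmetic, comparisons, $\exp$, $\log$ and the generation of a uniform variate take unit time.

**Table I. Conditions on $f$ and Expected Numbers of Iterations**

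| | Condition | $N$ |
|---|---|---|
| A | support in the box $[0,s]$ | $\sum_{k=0}^d L^k/k!$, where $L=\log(B\pi(s))$ |
| B | $\mu_i=\mathrm E Z_i^a$ for all $i$, with $a>0$ | $\alpha^{-d}(B\pi(r))^\alpha$, where $r_i=((a+1)\mu_i)^{1/a}$ |
| C | $\mu=\mathrm E(\sum Z_i)^a$, with $a>0$ | $\dfrac{\Gamma(\alpha)^d}{\Gamma(1+d\alpha)}(B\rho^d)^\alpha$, where $\rho=(\kappa\mu)^{1/a}$ |
| D | $\phi=\mathrm E e^{\sum t_iZ_i}$, with all $t_i>0$ | $\alpha^{-d}(B\pi(r))^\alpha$, where $r_i=2\phi^{1/a}/t_i$, for any $a\in(0,1]$ |
| E | generators given for the densities proportional to $f_i^{1/d}$ | $\prod_i\int_0^\infty f_i^{1/d}$ |
| F | $f$ symmetric; generator given for the density proportional to $t^{d-1}f_1(t)$ | $d\int_0^\infty t^{d-1}f_1(t)\,dt$ |
| G | support in $[0,1]^d$; generator given for the density proportional to $(1-t)^{d-1}f(t,\dots,t)$ | $d\int_0^1(1-t)^{d-1}f(t,\dots,t)\,dt$ |

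**THEOREM.** *Let $f$ be an orthomonotone density that can be evaluated pointwise and satisfies one row of Table I. In rows A–D, assume that $B$ and the quantities in the condition are finite and known. In rows E–G, assume $N<\infty$. Then a rejection algorithm returns a vector with density exactly $f$ after a geometric number of iterations with mean $N$.*

*In rows A–D, an iteration takes at most one evaluation of $f$ and $O(d)$ further time. This bound holds in the worst case in rows A, B and D, and in expectation in row C.*

Rows A, B, E, F and G, and row C for $a\ge1$, use exactly the envelopes of Devroye [1997], so the iteration counts equal his. Row C for $a<1$ needs a constant different from his, as explained in Section 4.3. For row D he gave three envelopes but no explicit generator. Section 4.4 implements rejection from the smallest of them.

## 3. BASIC REGIONS

On $(0,\infty)^d\times(0,\infty)$, put

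$$\nu(dx,dv)=\frac{dx\,dv}{\pi(x)},\qquad R_h=\{(x,v):v\le \pi(x)h(x)\}.$$

Integrating out $v$ shows that the restriction of $\nu$ to $R_h$ has $x$-marginal $h(x)\,dx$. In particular, $\nu(R_h)=\int h$. A *random point* of a region $R$ is a pair whose law is $\nu$ restricted to $R$ and normalized. Separate draws in an algorithm are independent, and $U,U_1,\dots,U_d$ are independent uniform $[0,1]$ variates.

The first two lemmas are textbook facts, proved here for completeness.

**LEMMA 1.** *If $R\supseteq R_f$ and $\nu(R)<\infty$, the following algorithm returns a vector with density $f$ after a geometric number of iterations with mean $\nu(R)$.*

> repeat generate a random point $(X,V)$ of $R$
> until $V\le \pi(X)f(X)$
> return $X$

*Proof.* For a Borel set $S$, each iteration halts with $X\in S$ with probability $\int_S f/\nu(R)$. $\square$

Let $\Delta=\{w\in(0,\infty)^d:\sum w_i\le1\}$.

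**LEMMA 2.** *Let $\beta>0$. If $G_1,\dots,G_d$ are gamma $(\beta)$ and $E$ is standard exponential, all independent, then $(G_1,\dots,G_d)/(E+\sum G_i)$ has density*

$$\frac{\Gamma(1+d\beta)}{\Gamma(\beta)^d}\,\pi(w)^{\beta-1},\qquad w\in\Delta .$$

*In particular, $\Delta$ has volume $1/d!$, and $d+1$ exponentials yield a uniform point of $\Delta$.*

*Proof.* Write the value of $(G_1,\dots,G_d,E)$ as $\sigma\cdot(w,1-\sum w_i)$. The Jacobian is $\sigma^d$, so $(w,\sigma)$ has density $\Gamma(\beta)^{-d}\pi(w)^{\beta-1}\sigma^{d\beta}e^{-\sigma}$. Integrate out $\sigma$. $\square$

### 3.1 The Region Over a Box

This region corresponds to the platymorphous envelope.

**LEMMA 3.** *Suppose $L=\log(B\pi(s))\ge0$. The region*

$$R=\{x\le s,\ \ v\le1,\ \ v\le B\pi(x)\}$$

*has $\nu(R)=\sum_{k=0}^d L^k/k!$, where $0^0=1$. The following algorithm generates a random point of $R$.*

> (algorithm box)
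> generate $K\in\{0,\dots,d\}$ with $\mathrm P\{K=k\}$ proportional to $L^k/k!$
> $T\leftarrow$ the sum of $d+1-K$ standard exponentials
> generate $W$ uniformly on $\Delta$
> return $X=(s_ie^{-(L+T)W_i})_{1\le i\le d}$ and $V=e^{-T}$

*Proof.* Substitute $x_i=s_ie^{-y_i}$ and $v=e^{-t}$. Then $\nu$ becomes $e^{-t}\,dy\,dt$, and $R$ becomes

$$\{t\ge0,\ \ y\ge 0,\ \ y_1+\dots+y_d\le L+t\}.$$

Given $t$, the vector $y$ is therefore uniform on $(L+t)\Delta$. By the binomial theorem, the unnormalized density of $t$ is

$$e^{-t}\frac{(L+t)^d}{d!}=\sum_{k=0}^d\frac{L^k}{k!}\cdot\frac{t^{d-k}e^{-t}}{(d-k)!}. \tag{1}$$

The last factor is the density of a sum of $d+1-k$ standard exponentials. This gives both the total mass and the algorithm. $\square$

The weights satisfy $p_k=p_{k-1}L/k$, and $K$ can be found by sequential search. The algorithm thus takes $O(d)$ time in the worst case, set-up included.

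### 3.2 The Region Defined by a Norm

This region covers the bathymorphous and schizomorphous envelopes together. Fix $a>0$ and a norm on $\mathbb R^d$, and set

$$D=\{w\in(0,\infty)^d:\|w\|\le1\},\qquad J=\int_D\pi(w)^{\alpha-1}\,dw .$$

**LEMMA 4.** *The region*

$$R=\{v\|x\|^a\le1,\ \ v\le B\pi(x)\}$$

*has $\nu(R)=B^\alpha J$. The following algorithm generates a random point of $R$.*

> (algorithm norm)
> generate $W$ with density $\pi(w)^{\alpha-1}/J$ on $D$
> return $V=U\,(B\pi(W))^\alpha$ and $X=W/V^{1/a}$

*Proof.* Substitute $w=v^{1/a}x$. For fixed $v$ this is a dilation, so $\nu$ becomes $dw\,dv/\pi(w)$. Since $\pi(x)=v^{-d/a}\pi(w)$ and $1+d/a=1/\alpha$, the region becomes

$$\{w\in D,\ \ v\le(B\pi(w))^\alpha\}.$$

Given $w$, the variable $v$ is uniform on its range. Integrating it out leaves $B^\alpha\pi(w)^{\alpha-1}$ on $D$. $\square$

We use two norms.

**(i)** For $\|x\|=\max_i|x_i|/r_i$, the set $D$ is a box and the coordinates of $W$ are independent. Hence

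$$W_i=r_iU_i^{1/\alpha},\qquad J=\alpha^{-d}\pi(r)^\alpha .$$

The time is $O(d)$ in the worst case.

**(ii)** For $\|x\|=\sum_i|x_i|/\rho$, we have $D=\rho\Delta$. Lemma 2 with $\beta=\alpha$ gives

$$W_i=\frac{\rho\,G_i}{E+\sum_j G_j},\qquad J=\frac{\rho^{d\alpha}\,\Gamma(\alpha)^d}{\Gamma(1+d\alpha)} .$$

Gamma $(\alpha)$ variates can be generated in expected time bounded uniformly over $0<\alpha<1$ [Ahrens and Dieter 1974]. The expected time is therefore $O(d)$.

## 4. GENERAL REJECTION ALGORITHMS

We now prove the theorem. By Lemma 1, it suffices in each row to enclose $R_f$ in a region of mass $N$ whose random points we can generate.

Let $(x,v)\in R_f$. Orthomonotonicity gives $v\le B\pi(x)$. For every measurable $\psi\ge0$, it also gives

$$v\,\mathrm E\psi(U_1x_1,\dots,U_dx_d)\le f(x)\int_{[0,x]}\psi\le\int_{[0,x]}\psi f\le \mathrm E\psi(Z). \tag{2}$$

Rows A–D are four choices of $\psi$.

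### 4.1 Bounded Densities on a Box

Taking $\psi=1$ gives $v\le1$. Also $1=\int f\le B\pi(s)$, so $L\ge0$. Thus $R_f$ lies in the region of Lemma 3, which proves row A.

### 4.2 Known Moments of the Coordinates

Taking $\psi(y)=y_i^a$ gives $v\,x_i^a\le(a+1)\mu_i=r_i^a$ for every $i$. Lemma 4 with norm (i) proves row B.

### 4.3 Known Moment of the Sum

Take $\psi(y)=(\sum y_i)^a$, and put $q_i=x_i/\sum_j x_j$. For $a\ge1$, convexity gives $\mathrm E(\sum q_iU_i)^a\ge2^{-a}$. For $a<1$, concavity gives $\mathrm E(\sum q_iU_i)^a\ge\sum q_i\mathrm EU_i^a=1/(a+1)$. In both cases (2) yields $v(\sum x_i)^a\le\kappa\mu=\rho^a$. Lemma 4 with norm (ii) proves row C.

Devroye derives his envelope for $a\ge1$. Its constant $2^a$ cannot be kept for $a<1$, since the uniform density on $[0,1]$ would then satisfy $1\le2^a/(a+1)$.

### 4.4 Known Moment Generating Function

Taking $\psi(y)=e^{\sum t_iy_i}$ gives

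$$v\prod_{i=1}^d\frac{e^{t_ix_i}-1}{t_ix_i}\le\phi. \tag{3}$$

For $0<a\le1$, the $i$th factor is at least $1+t_ix_i/2\ge\max(1,(t_ix_i/2)^a)$. Hence (3) implies $v\,x_i^a\le r_i^a$ for every $i$. Lemma 4 with norm (i) proves row D.

We may discard pairs that violate (3) without evaluating $f$. The remaining pairs are random points of $R_h$, where

$$h(x)=\min\Bigl(B,\ \phi\prod_{i=1}^d\frac{t_i}{e^{t_ix_i}-1}\Bigr)$$

is the smallest envelope in Devroye [1997, Sect. 5.6]. The expected number of evaluations of $f$ is then exactly $\int h$.

### 4.5 Envelopes Built From Univariate Functions

Rows E–G were already elementary, and we follow the original reasoning. If $h\ge f$ and $X$ has density proportional to $h$, then $(X,U\pi(X)h(X))$ is a random point of $R_h$. Lemma 1 then applies with $N=\int h$.

In row E, $f(x)\le\min_i f_i(x_i)\le\prod_i f_i(x_i)^{1/d}$. Take this product as $h$ and generate the coordinates independently.

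In row F, $f(x)\le g(\max_i x_i)$ with $g=f_1$. On the set where $x_j$ is the largest coordinate, write $x_j=t$ and $x_i=tu_i$ for $i\ne j$, with $u_i\in[0,1]$. The envelope measure becomes $t^{d-1}g(t)\,dt\prod_{i\ne j}du_i$. So we draw $j$ uniformly, $t$ from the given generator, and the $u_i$ uniformly. The total mass is $d\int t^{d-1}g(t)\,dt$.

In row G, $f(x)\le f(m,\dots,m)$ with $m=\min_i x_i$. The reflection $x_i\mapsto1-x_i$ reduces this envelope to the preceding one, with $g(t)=f(1-t,\dots,1-t)$ on $[0,1]$ and $g=0$ elsewhere. This completes the proof of the theorem. $\square$

## 5. COMPARISON WITH THE ORIGINAL ARTICLE

### 5.1 The Proofs

Lemma 3 replaces four components of Devroye [1997]:

- the radial representation of Liouville distributions (his Section 4.1);
- the two-piece radial density and its separate integrals (his Section 4.5);
- the tail-gamma generator, whose three regimes use a quoted algorithm, the central limit theorem and a further envelope (also his Section 4.5);
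- the correctness proof of algorithm gdb (his Appendix A).

The two constructions are related. Our $L+T$ has the law of the tail-gamma variate with which gdb begins. Lemma 3 shows that this variate times a uniform point of $\Delta$ is already platymorphous, so the test and the resampling branch of gdb are unnecessary.

Lemma 4 replaces his Lemma 1 on minima of two powers and the two separate radial calculations of his Section 4.7 and Appendix C. Lemmas 3 and 4 also produce the rejection constants in the same step that produces the generators.

### 5.2 The Published Timings

The original article does not evaluate $N$ in rows B and C. Its Test C offers a check on our formula for row B, although the proof does not depend on it. For that test density with $d=5$, we have $B=4$ and $\mu_i=\Gamma(a+1)(4+4^{-a})/5$. The reported times are very nearly proportional to $N$.

**Table II. Row B Against the Times of Algorithm Universal-3 in Devroye [1997, Table VI]**

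| $a$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| $N$, to three digits | 15,200 | 2,420 | 1,350 | 3,360 |
| reported time (ms) | 115 | 18.0 | 10.2 | 25.4 |
| time$/N$ (μs) | 7.5 | 7.4 | 7.6 | 7.6 |

## 6. FROM ONE QUADRANT TO ALL

A density on $\mathbb R^d$ is orthounimodal with mode at the origin if its restriction to each quadrant is orthomonotone after reflection. The passage to such densities is as in Devroye [1997, Sect. 8].

Inequality (2) holds on each reflected quadrant, with $Z$ replaced by $(|Z_1|,\dots,|Z_d|)$. Under the corresponding conditions of Table I, each quadrant $Q$ therefore has an enclosing region $R^Q$. If $B\pi(s)<1$ for some quadrant in row A, its envelope is just the constant $B$ on its box.

In every iteration, choose $Q$ with probability proportional to $\nu(R^Q)$, generate a random point of $R^Q$, and test it against $f$ on that quadrant. The proof of Lemma 1 shows that the accepted vector, reflected back into $Q$, has density $f$. The expected number of iterations is $\sum_Q\nu(R^Q)$.

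## SUMMARY

When the box mass is kept as a variable, the envelopes for bounded orthomonotone densities with bounded support or known moments become simple regions. For bounded support, the region is a stack of simplices, and the binomial theorem gives the generator and its cost. For known moments, one dilation turns the region into the set under a monomial on the positive part of a unit ball.
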